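# Sharp Exponents for Approximate Initial-State Opacity of Contractive Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate opacity of a stable control system can be verified by running a state estimator on a finite abstraction. For a fixed contractive plant of dimension $n$, precision $\varepsilon$ then costs up to $2^{O(\varepsilon^{-n})}$. We determine how far the exponent $n$ can be lowered for initial-state opacity, in the worst case over secret sets and Lipschitz output maps. In general it cannot be lowered. For plants $x^+=f_0(x)+Bu$ with $n\ge2$ and $m$ independent inputs, the worst-case exponent depends on the shape of the input set. It is $n-1$ for boxes and polytopes and $n-(m+1)/2$ for convex bodies with $C^2$ boundary, and $\ell_p$ balls give every value in between. The upper bounds come from a new, pruned estimator. The lower bounds match up to logarithmic factors in the exponent. They are unconditional for the length of the runs needed to reveal a secret. For rational data, they also hold for the running time of every algorithm under the randomized exponential time hypothesis.

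## 1. Introduction

### 1.1. Motivations

A system is opaque if an intruder who watches its outputs can never be sure that something secret has happened. Physical signals are measured with limited precision, and Yin and Zamani [YZ19] introduced *approximate opacity* to account for this. Its initial-state version asks that every trajectory from a secret state have a decoy: a trajectory from a non-secret state whose outputs stay within distance $\delta$.

For incrementally stable control systems, [YZ19] verifies this property in two stages. The system is first replaced by a symbolic model on a grid. An estimator, whose states contain subsets of the grid, is then explored. For a contractive plant in $\mathbb R^n$, precision $\varepsilon$ requires $\Theta(\varepsilon^{-n})$ grid points, so the estimator has up to $2^{O(\varepsilon^{-n})}$ states.

There are reasons to suspect that this is wasteful. A contractive plant forgets its initial state, up to $\varepsilon$, in $O(\log(1/\varepsilon))$ steps. Its symbolic model is also far from an arbitrary automaton, since nearby states have nearby successors and continuous inputs blur every estimate. We ask how much of the cost is necessary.

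### 1.2. Our Contributions

The *opacity level* of a system is the infimum of the $\delta$ for which it is $\delta$-approximate initial-state opaque. We fix a contractive plant $P$ and let the secret set and the $1$-Lipschitz output map vary. The *revealing horizon* $T_P(\varepsilon)$ is the trajectory length needed, in the worst case, to determine the level within $\varepsilon$.

Call a plant *additive* if it has the form $x^+=f_0(x)+Bu$ with $B\in\mathbb R^{n\times m}$ of rank $m$. We obtain the following exponents, with $n\ge2$ in the additive cases.

| Contractive plants | Input set | Exponent $\kappa$ |
|---|---|---|
| all | any finite unions of boxes | $n$ |
| additive | a given finite union of boxes, or a given polytope | $n-1$ |
| additive | the $\ell_p$ ball, $1\le p\le2$ | $n-m+(m-1)/p$ |
| additive | a given convex body with $C^2$ boundary | $n-(m+1)/2$ |

In each row, for all small $\varepsilon$, every plant satisfies the upper bound and some fixed plant satisfies the lower bound in
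$$
c\,\frac{\varepsilon^{-\kappa}}{\log^2(1/\varepsilon)}\ \le\ \log T_P(\varepsilon)\ \le\ C\,\varepsilon^{-\kappa}\log(1/\varepsilon).\tag{1.1}
$$

The upper bound also holds for the logarithm of the running time of an algorithm that approximates the level. For rational data, and under the randomized exponential time hypothesis, no algorithm improves on the order of the lower bound.

The exponent $n$ implicit in [YZ19] is therefore optimal for the contractive systems treated there. With additive inputs it can be lowered, and rounding the corners of the input set lowers it further when $m\ge2$. For fully actuated plants, replacing a box by a ball halves it. No input set with nonempty interior gives a smaller worst-case exponent than a ball.

In the additive cases the hard plant is linear. The hard output maps are scalar and piecewise linear. They depend on $\varepsilon$, and the resulting levels are of order $\varepsilon$.

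### 1.3. Related Works

The closest work is [YZ19], from which we take the opacity notion, the grid abstraction, and the idea of pairing an estimate with a reference state. Later developments include abstractions of stochastic systems [LYDZ25] and barrier certificates [LZ21], which avoid discretization but give only sufficient conditions. Surveys are given in [LTYZ22, Yin26]. We know of no earlier work that determines the exponent of $1/\varepsilon$ in the cost of verification.

For finite automata, opacity is PSPACE-complete [CDM12], and for modular systems it is EXPSPACE-complete [MY19]. Building on [FK17], Balun, Masopust and Osička [BMO23] excluded time $2^{o(N)}$ for $N$-state automata under the exponential time hypothesis. These bounds concern arbitrary transition relations. They do not say how large an automaton a contractive plant can hold at a given precision, which is the question answered here.

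Several of our tools have earlier sources. Removing redundant states from an estimate is used in automata inclusion algorithms [ACH+10], and tracking only the boundary of a reachable set is studied in [Rie15]. Our covering lemma adapts the idea of Dudley [Dud74] and Bronshtein and Ivanov [BI75] of placing a net on an offset surface. Our hard automata detect local errors in a long word, as in [MS72, FK17]. The local lemma has been used to construct words without repeated windows [EGYM21]; we need windows that are also geometrically separated.

### 1.4. Organization

Section 2 fixes the model, and Section 3 defines the quantities to be bounded. Section 4 presents the pruned estimator. Section 5 embeds finite graphs into control systems, and Section 6 derives the lower bounds. Section 7 concludes. Three proofs are deferred to the Appendix.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the infinity norm, $\#Q$ for the cardinality of $Q$, and $\log$ for the binary logarithm. Boxes, polytopes and convex bodies are compact and have nonempty interior. An $\eta$-net of a set is a subset within distance $\eta$ of each of its points. Implied constants may depend on the plant, but never on $\varepsilon$, the secret set or the output map.

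### 2.2. System Model

**Definition 2.1.** A *plant* is a triple $P=(\mathbb X,\mathbb U,f)$, where $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are nonempty and compact and $f:\mathbb X\times\mathbb U\to\mathbb X$. It is

- *contractive* if, for some norm $|\cdot|$, some $\lambda\in(0,1)$ and some $\gamma>0$,
$$|f(x,u)-f(x',u')|\le\lambda|x-x'|+\gamma\|u-u'\|\quad\text{for all }x,x',u,u';$$
- *additive* if $f(x,u)=f_0(x)+Bu$ with $B$ of rank $m$.

We scale the norm so that $\|x\|\le|x|$.

A *system on $P$* is a triple $\Sigma=(P,\mathbb S,h)$. The secret set $\mathbb S$ is a nonempty proper subset of $\mathbb X$, and the output map $h:\mathbb X\to\mathbb R^l$ satisfies $\|h(x)-h(x')\|\le\|x-x'\|$. A *trajectory* is a sequence with $\xi_{t+1}\in f(\xi_t,\mathbb U)$. It is *secret* if $\xi_0\in\mathbb S$, and *non-secret* otherwise.

A contractive plant has the incremental Lyapunov function $|x-x'|$. When the sets involved are finite unions of boxes, these systems belong to the class of [YZ19, Section 6].

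## 3. Opacity Levels and Input Sets

### 3.1. The Revealing Horizon

Following [YZ19], $\Sigma$ is *$\delta$-approximate initial-state opaque* if each finite secret trajectory has a non-secret trajectory of the same length whose outputs differ from its own by at most $\delta$ at every time.

**Definition 3.1.** The *level of $\Sigma$ at horizon $T$* is
$$
\delta_T=\sup_{\xi\text{ secret}}\ \inf_{\xi'\text{ non-secret}}\ \max_{0\le t\le T}\|h(\xi_t)-h(\xi'_t)\|,
$$
and its *opacity level* is $\delta_\infty=\sup_T\delta_T$. The *revealing horizon* $T_P(\varepsilon)$ is the least $T$ such that $\delta_T\ge\delta_\infty-\varepsilon$ for every system on $P$.

The sequence $\delta_T$ is nondecreasing. The system is $\delta$-approximate initial-state opaque for all $\delta>\delta_\infty$ and for no $\delta<\delta_\infty$. A lower bound on $T_P$ applies to every method that unrolls the dynamics to a bounded depth or prints a violating trajectory.

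### 3.2. Smooth and Pointed Input Sets

**Definition 3.2.** Let $1\le p\le2$.

A convex body $U$ is *$p$-smooth* if, after a translation placing $0$ in its interior, its gauge $\varphi(x)=\inf\{t>0:x\in tU\}$ satisfies, for some $C$,
$$
\varphi(a+w)+\varphi(a-w)\le2+C\|w\|^p\quad\text{for all }w\text{ and all }a\text{ with }\varphi(a)=1.\tag{3.1}
$$

A compact set $U$ is *$p$-pointed* if there are *tips* $u_0,u_1\in U$, a linear functional $\psi$ with $\psi(u_1-u_0)=1$, and a constant $C>0$ such that
$$
\|u-u_0\|^p\le C\psi(u-u_0),\qquad\|u-u_1\|^p\le C\psi(u_1-u)\quad\text{for all }u\in U.\tag{3.2}
$$

Smoothness limits the sharpness of every boundary point and gives upper bounds. Pointedness provides two opposite sharp points and gives lower bounds.

**Lemma 3.3.**

1. Every convex body is $1$-smooth. Polytopes and finite unions of boxes are $1$-pointed.
2. A convex body with $C^2$ boundary is $2$-smooth. Every compact set with at least two points is $2$-pointed.
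3. For $1\le p\le2$, the $\ell_p$ ball is $p$-smooth and $p$-pointed.

*Proof.* The proof is in the Appendix. ∎

## 4. Verification by Pruned Estimators

### 4.1. Sparse Plants

An estimate affects the future only through its successors. We may therefore discard a state whose successors are nearly covered by those of the other states.

**Definition 4.1.** A contractive plant is *$\kappa$-sparse* if, for each $\eta\in(0,1)$, every finite $Q\subset\mathbb X$ has a subset $q$ such that $\#q=O(\eta^{-\kappa})$ and every point of $f(Q,\mathbb U)$ is within $|\cdot|$-distance $\eta$ of $f(q,\mathbb U)$.

The next lemma supplies the geometry.

**Lemma 4.2.** Let $U\subset\mathbb R^m$ be a $p$-smooth convex body, and let $K$ be a finite subset of a fixed bounded set. For each $\eta\in(0,1)$ there is $K'\subseteq K$ with $\#K'=O(\eta^{-(m-1)/p})$ such that every point of $K+U$ is within $O(\eta)$ of $K'+U$. The constants do not depend on $K$.

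*Proof.* It suffices to treat small $\eta$ and nonempty $K$. Translate $U$ as in Definition 3.2. By splitting $K$ into $O(1)$ parts and translating each, we may assume that $\varphi(\pm k)\le1/8$ for all $k\in K$. Put $F(z)=\min_{k\in K}\varphi(z-k)$, so that $K+U=\{F\le1\}$. The function $F$ is Lipschitz, uniformly in $K$.

Every point of $K+U$ lies on a segment $[0,z]$ with $F(z)=1$. Each set $k+(1+O(\eta))U$ is convex and contains $0$. It is therefore enough to cover $\{F=1\}$ by the stated number of such sets.

For each $z$ with $F(z)=1$, choose $k\in K$ with $\varphi(z-k)=1$, and consider the midpoint $y=(z+k)/2$. We have $F(y)\le\varphi(y-k)=1/2$ and $F(y)\ge F(z)-\varphi(z-y)=1/2$. Thus all midpoints lie in $M=\{F=1/2\}$, which is bounded and avoids $0$.

Let $\rho=\eta^{1/p}$. We claim that $M$ splits into $O(\rho^{-(m-1)})$ parts of diameter $O(\rho)$. For $y\in M$, $k\in K$ and $t\ge1$, convexity gives
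$$\tfrac12\le\varphi(y-k)\le\tfrac1t\,\varphi(ty-k)+\bigl(1-\tfrac1t\bigr)\tfrac18.$$
Hence $F(ty)\ge\frac12+\frac38(t-1)$. Suppose that $y,y'\in M$ have unit directions at distance at most $\rho$, and that $t=\|y'\|/\|y\|\ge1$. Then $\|ty-y'\|=O(\rho)$, so $F(ty)\le\frac12+O(\rho)$. It follows that $t-1=O(\rho)$ and $\|y-y'\|=O(\rho)$. Partitioning the unit sphere proves the claim.

From each part that contains a midpoint, select one triple $(z_*,k_*,y_*)$ and put $k_*$ in $K'$. Let $(z,k,y)$ be any triple whose midpoint is in the same part. Set
$$w=y-y_*,\qquad a=\tfrac12(z-k)+\tfrac12(z_*-k_*).$$
Then $a+w=z-k_*$ and $a-w=z_*-k$. We have $\varphi(a)\le1$ and $\varphi(a-w)\ge F(z_*)=1$. Since $\|w\|=O(\rho)$, also $\varphi(a)\ge1/2$. By (3.1) and homogeneity,
$$\varphi(z-k_*)\le2\varphi(a)-\varphi(a-w)+O(\|w\|^p)\le1+O(\eta).\qquad∎$$

**Proposition 4.3.** Every contractive plant is $n$-sparse. If it is additive and $\mathbb U$ is a finite union of $p$-smooth convex bodies, then it is $\kappa$-sparse with $\kappa=n-m+(m-1)/p$.

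*Proof.* For the first statement, take a maximal $\eta$-separated subset of $Q$.

For the second, write $f_0(x)=Bk(x)+k^\perp(x)$, where $k^\perp(x)$ is orthogonal to the range of $B$. Split $Q$ into $O(\eta^{-(n-m)})$ parts on which $k^\perp$ varies by at most $\eta$. Apply Lemma 4.2 to the image under $k$ of each part, once for each body in $\mathbb U$, and keep one preimage in that part of each selected point. The error is $O(\eta)$, and rescaling $\eta$ finishes the proof. ∎

### 4.2. The Pruned Estimator

Fix $\eta\in(0,1)$, and measure distances between states by $|\cdot|$. Choose $\eta$-nets $X_S$ of $\mathbb S$ and $X_N$ of $\mathbb X\setminus\mathbb S$, each of size $O(\eta^{-n})$, and let $X_\eta=X_S\cup X_N$. Choose an $(\eta/\gamma)$-net $U_\eta$ of $\mathbb U$ of size $O(\eta^{-m})$.

For $z\in X_\eta$, let $\mathbf{Post}(z)$ consist of the points of $X_\eta$ within $\eta$ of $f(z,U_\eta)$. Then:

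- **(P1)** each point of $\mathbf{Post}(z)$ is within $\eta$ of $f(z,\mathbb U)$;
- **(P2)** each point of $f(z,\mathbb U)$ is within $2\eta$ of $\mathbf{Post}(z)$.

For $Q\subseteq X_\eta$, let $\mathbf{core}(Q)$ be a smallest subset $q\subseteq Q$ such that every point of $\mathbf{Post}(Q)$ is within $4\eta$ of $\mathbf{Post}(q)$. It is empty only if $Q$ is empty. For a $\kappa$-sparse plant, (P1) and (P2) give $\#\mathbf{core}(Q)=O(\eta^{-\kappa})$.

**Definition 4.4.** Let $\theta\ge0$ and $D(x)=\{z\in X_\eta:\|h(z)-h(x)\|\le\theta\}$. The *pruned estimator with threshold $\theta$* has

- initial states $\bigl(x,\mathbf{core}(X_N\cap D(x))\bigr)$, for $x\in X_S$;
- transitions $(x,q)\to\bigl(x',\mathbf{core}(\mathbf{Post}(q)\cap D(x'))\bigr)$, for $x'\in\mathbf{Post}(x)$.

A state $(x,\varnothing)$ is called *revealing*.

The first component follows a secret trajectory, and the second holds representatives of its surviving decoys. Unlike the initial-state estimator of [YZ19], this one runs forwards. Contraction then prevents the pruning errors from accumulating.

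**Proposition 4.5.** Let the plant be contractive, and put $r=6\eta/(1-\lambda)$.

1. If no revealing state is reachable, then $\delta_\infty\le\theta+2r$.
2. If a revealing state is reachable in $T$ steps, then $\delta_T\ge\theta-2r$.

*Proof.* The proof is in the Appendix. ∎

**Theorem 4.6.** Let $P$ be contractive and $\kappa$-sparse. For $\varepsilon\in(0,1/2]$,
$$T_P(\varepsilon)\le2^{O(\varepsilon^{-\kappa}\log(1/\varepsilon))}.$$
Given the nets above, the level of any system on $P$ can be computed within $\varepsilon$ in $2^{O(\varepsilon^{-\kappa}\log(1/\varepsilon))}$ operations, counting each evaluation of $f$, $h$ or a distance as one operation.

*Proof.* Choose $\eta$ so that $r=\varepsilon/5$. For every threshold, the estimator has at most
$$W=\#X_\eta\,(1+\#X_\eta)^{O(\eta^{-\kappa})}=2^{O(\varepsilon^{-\kappa}\log(1/\varepsilon))}$$
reachable states.

If $\delta_\infty\le\varepsilon$, every horizon suffices. Otherwise take $\theta=\delta_\infty-3r$. By Proposition 4.5(1), a revealing state is reachable, and hence reachable in fewer than $W$ steps. Part (2) gives $\delta_W\ge\delta_\infty-\varepsilon$.

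To compute the level, explore the estimators for $\theta=0,r,2r,\dots$, finding cores by exhaustive search in order of size. Stop at the first $\theta$ for which no revealing state is reachable. This takes $O(1/\varepsilon)$ trials, since $h(\mathbb X)$ has bounded diameter. Proposition 4.5 gives $\theta-3r\le\delta_\infty\le\theta+2r$. ∎

## 5. Embedding Finite Graphs into Control Systems

We now show that a suitable fixed plant can hold any bounded-degree graph with about $\varepsilon^{-\kappa}/\log^2(1/\varepsilon)$ vertices. Every input is allowed at every state, so the output map alone must keep decoys on the graph. It must also give a secret trajectory no advantage from leaving the graph.

### 5.1. The Hard Plants

For $d\ge1$, define on $\mathbb R^d$
$$\Lambda(z_1,\dots,z_d)=(z_d/2,z_1,\dots,z_{d-1}),\qquad g=(1/2,0,\dots,0).$$
Then $\Lambda^d=I/2$ and $\Lambda^{-1}g\in\mathbb Z^d$. The map $z\mapsto\Lambda z+\beta g$ stores the bit $\beta$ as a leading binary digit. We use two plants.

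**The switching plant.** Let $d=n$, $A=\Lambda$, $e=g$ and $\mathbb U=[-2,-1]\cup[1,2]$. Put $f(x,u)=Ax$ for $u<0$ and $f(x,u)=Ax+e$ for $u>0$. Set $u_0=-1$, $u_1=1$, $V=\{0\}$ and $p=1$.

**The linear plant.** Let $n\ge2$, a matrix $B$ of rank $m$, and a $p$-pointed set $\mathbb U$ be given. Put $d=n-1$ and $e=B(u_1-u_0)$. Choose a linear functional $s$ on $\mathbb R^n$ with $s\circ B=\psi$, and a linear isomorphism $J:\mathbb R^d\to\ker s$. Since $s(e)=1$, we may define
$$A(Jz+te)=J(\Lambda z+tg),\qquad V=J^{-1}B(\ker\psi).$$
The plant is $x^+=Ax+Bu$. We move the origin to $(I-A)^{-1}Bu_0$, so that $f(x,u)=Ax+B(u-u_0)$.

In both cases $\|A^j\|=O(2^{-j/d})$, and $f(x,u_\beta)=Ax+\beta e$ for $\beta\in\{0,1\}$. In particular, $A$ is a contraction in some norm. For large $R$, $f$ maps the ball of radius $R+1$ in that norm into the ball of radius $R$. Let $\mathbb X$ be a finite union of rational boxes lying between these balls. We take $R$ so large that $\mathbb X$ contains the unit neighborhood of all sums $\sum_jb_jA^je$ with $b_j\in\{0,1\}$.

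Put
$$\kappa=d-\dim V+(\dim V)/p.$$
This equals $n$ for the switching plant and $n-m+(m-1)/p$ for the linear plant.

From now on $\varepsilon$ is sufficiently small and $L=d\lceil2\log(1/\varepsilon)\rceil$. Thus
$$\sum_{j\ge L}\|A^je\|=O(\varepsilon^2).\tag{5.1}$$
A *window* is a tuple $b=(b_0,\dots,b_{L-1})$ of bits, with the newest bit first. Define
$$\pi(b)=\sum_{j<L}b_jA^je,\qquad c(b)=\sum_{j<L}b_j\Lambda^jg.$$
The binary digits of the $i$th coordinate of $c(b)$ are $b_{i-1},b_{i-1+d},\dots$. For the switching plant, $\pi(b)=c(b)$. For the linear plant, $A\pi(b)=Jc(b)$.

We say that $b'$ *follows* $b''$ if $b'_{j+1}=b''_j$ for all $j<L-1$. In that case $\pi(b')=A\pi(b'')+b'_0e+O(\varepsilon^2)$.

**Lemma 5.1.** There is a constant $C_1$ such that the set
$$Z=\mathbb Z^d+\{y+y':\ y\in V,\ \|y\|\le C_1\varepsilon^{1/p},\ \|y'\|\le C_1\varepsilon\}$$
has the following properties.

1. If $\|\pi(b)-\pi(b')\|\le9\varepsilon$, then $c(b)-c(b')\in Z$.
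2. If $\|x-\pi(b)\|\le4\varepsilon$, $\|f(x,u)-\pi(b')\|\le4\varepsilon$ for some $u\in\mathbb U$, and $b'$ follows $b''$, then $c(b'')-c(b)\in Z$.

*Proof.* Part (1) holds because $c(b)$ is a fixed linear image of $\pi(b)$.

For the switching plant, the hypotheses of (2) give $\Lambda(c(b'')-c(b))\in\{0,\pm g\}+O(\varepsilon)$. Applying $\Lambda^{-1}$ proves the claim.

For the linear plant they give, with $\beta=b'_0$,
$$J(c(b'')-c(b))=B(u-u_\beta)+O(\varepsilon).$$
Applying $s$ yields $\psi(u-u_\beta)=O(\varepsilon)$. By (3.2), $\|u-u_\beta\|=O(\varepsilon^{1/p})$. Hence $u-u_\beta$ is within $O(\varepsilon)$ of a vector in $\ker\psi$ of norm $O(\varepsilon^{1/p})$, which proves the claim. ∎

The set $Z$ describes how far a decoy can drift in one step. Modulo $\mathbb Z^d$, its volume is $O(\varepsilon^\kappa)$.

### 5.2. Separating Codes

Fix a constant $\Delta\ge2$. A *labeled graph* is a finite directed graph, with loops allowed, whose in-degrees and out-degrees lie between $1$ and $\Delta$. It has a nonempty set of initial vertices and a label $\mathrm{lab}(v)\in\{0,1\}$ on each vertex. A nonempty binary word is *readable* if it is the label sequence of a walk from an initial vertex.

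We subdivide each passage through a vertex into $L$ time steps.

**Definition 5.2.** The *sites* of a graph are of two kinds.

- Each edge $\tau$ is a site, with *offset* $0$ and *class* $\tau$.
- If $\tau$ enters $v$, $\tau'$ leaves $v$ and $1\le i<L$, then $(\tau,\tau',i)$ is a site, with offset $i$ and class $(v,i)$.

In each sequence $\tau,(\tau,\tau',1),\dots,(\tau,\tau',L-1),\tau'$, every site is a *predecessor* of the next.

A *code* assigns a word $w_\tau\in\{0,1\}^L$ to each edge. The window of $\tau$ is $w_\tau$ read backwards. The window of $(\tau,\tau',i)$ consists of the last $L$ bits of $w_\tau w_{\tau'}(1)\cdots w_{\tau'}(i)$, read backwards. We write $\pi_\sigma$ and $c_\sigma$ for the values of $\pi$ and $c$ at the window of a site $\sigma$. The code is *separating* if $c_\sigma-c_{\sigma'}\notin Z$ whenever $\sigma$ and $\sigma'$ have different classes.

Every site has a predecessor, and its window follows the window of each predecessor.

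We use the Lovász local lemma in the form of [MT10]. Consider finitely many events determined by independent variables. Suppose there are numbers $x_E\in(0,1)$ with $\Pr(E)\le x_E\prod(1-x_{E'})$, where the product is over the other events sharing a variable with $E$. Then some assignment avoids all the events. Resampling violated events finds one in at most $\sum_Ex_E/(1-x_E)$ expected steps.

**Lemma 5.3.** There is $c_1>0$ such that every labeled graph with $N\le c_1\varepsilon^{-\kappa}/\log^2(1/\varepsilon)$ vertices has a separating code.

*Proof.* Choose the words $w_\tau$ independently and uniformly. For each pair of sites of different classes, consider the bad event $c_\sigma-c_{\sigma'}\in Z$.

At offset $i$, position $j$ of a window holds a code bit whose index is congruent to $i-j$ modulo $L$. So the bits within one window are distinct variables. Moreover, if two windows hold the same variable in the same position, then they have the same offset and use the same edge in the same role. They therefore have the same class.

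*Sites with no common edge.* Here $c_\sigma$ and $c_{\sigma'}$ are independent and uniform on a grid in $[0,1)^d$ of mesh $2^{-L/d}\le\varepsilon$. Modulo $\mathbb Z^d$, the set $Z$ is covered by $O(\varepsilon^{(1/p-1)\dim V})$ cubes of side $O(\varepsilon)$. The bad event thus has probability $O(\varepsilon^\kappa)$.

*Sites with a common edge.* Let $k=\lfloor\frac13\log(1/\varepsilon)\rfloor$. On the bad event, the first coordinates of $c_\sigma$ and $c_{\sigma'}$ differ modulo $1$ by at most $2C_1\sqrt\varepsilon\le2^{-k}$. Their first $k$ digits then represent integers that differ by $0$ or $\pm1$ modulo $2^k$. Such digit strings agree up to some position and are complementary after it.

This leaves $k+1$ patterns, each imposing $k$ equations between two distinct random bits. Each bit occurs in at most two equations, so at least $k/3$ of the equations use pairwise disjoint variables. The probability is at most $(k+1)2^{-k/3}=O(\varepsilon^{1/10})$.

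There are $O(NL)$ sites, and each edge is used by $O(L)$ of them. The probabilities of the bad events involving a given $w_\tau$ therefore sum to
$$O\bigl(NL^2\varepsilon^\kappa+L^2\varepsilon^{1/10}\bigr),$$
which is at most $1/16$ when $c_1$ and $\varepsilon$ are small.

Discard events of probability zero and put $x_E=2\Pr(E)$. Each event involves at most four words, so $\prod(1-x_{E'})\ge1-2\cdot4/16=1/2$. The local lemma applies. ∎

### 5.3. The Secret Set and the Output Map

**Theorem 5.4.** Let $P$ be either plant of Section 5.1. There is $c_2>0$ such that the following holds for all small $\varepsilon$. For every labeled graph $G$ with at most $c_2\varepsilon^{-\kappa}/\log^2(1/\varepsilon)$ vertices, there is a system on $P$ such that

1. if all words of length $j$ are readable in $G$, then $\delta_{jL}\le2.1\,\varepsilon$;
2. if some word of length $j$ is not readable in $G$, then $\delta_{jL}\ge2.9\,\varepsilon$.

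Its secret set is a finite union of boxes, and its output map is scalar and piecewise linear.

*Proof.* Add to $G$ a separate *reference component*, with vertices $r_0,r_1$ and all four possible edges. Take a separating code for the whole graph. By Lemma 5.1(1), sites of different classes are located more than $9\varepsilon$ apart.

Suppose that two consecutive states of a trajectory are within $4\varepsilon$ of $\pi_\sigma$ and $\pi_{\sigma'}$. By Lemma 5.1(2), $\sigma$ has the class of a predecessor of $\sigma'$. As long as a trajectory stays within $4\varepsilon$ of the sites, its classes therefore advance according to
$$\tau\to(v,1)\to\cdots\to(v,L-1)\to\tau',\tag{5.2}$$
where $\tau$ enters $v$ and $\tau'$ leaves $v$.

Conversely, let $\tau_0,\tau_1,\dots$ be consecutive edges. Start at $\pi_{\tau_0}$ and apply the inputs $u_0,u_1$ as prescribed by the bits of $w_{\tau_1}w_{\tau_2}\cdots$. By (5.1), this trajectory stays within $0.1\varepsilon$ of the successive sites. We say that it *traces* the walk.

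**Construction.** Give each site a height $H_\sigma$ according to its class.

- In the reference component, the classes $(r_a,1+a)$, $a\in\{0,1\}$, have height $4$. All others have height $3$.
- In $G$, the classes $(v,2-\mathrm{lab}(v))$ have height $1$. All others have height $2$.

Thus $r_a$ announces the letter $a$ by a high output at offset $1+a$. A vertex of $G$ has a low output at the offset that announces the opposite of its label. Define
$$h(x)=\max\Bigl\{0,\ \max_\sigma\bigl(H_\sigma\varepsilon-\|x-\pi_\sigma\|\bigr)\Bigr\}.\tag{5.3}$$
This map is $1$-Lipschitz, takes values in $[0,4\varepsilon]$, and satisfies $h(\pi_\sigma)=H_\sigma\varepsilon$.

For each initial vertex of $G$, choose an entering edge $\tau$. Let $\mathbb X\setminus\mathbb S$ be the union of the open cubes of radius $4\varepsilon$ about these points $\pi_\tau$.

**Proof of (1).** Let $\xi$ be any trajectory, whether or not it stays near the sites. Call $t$ a *peak* if $h(\xi_t)>3\varepsilon$. At a peak, $\xi_t$ is within $\varepsilon$ of a site of height $4$. By (5.2), two consecutive times cannot both be peaks.

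For $0\le i<j$, put $a_i=1$ if $iL+2$ is a peak, and $a_i=0$ otherwise. In both cases, $iL+2-a_i$ is not a peak.

Take a walk of $G$ that reads $a_0\cdots a_{j-1}$. Extend it by the chosen edge entering its first vertex and by any edge leaving its last vertex. Let $\xi'$ trace it. Then $\xi'$ is non-secret.

At the times $iL+2-a_i$, the output of $\xi'$ is within $0.1\varepsilon$ of $\varepsilon$, while that of $\xi$ lies in $[0,3\varepsilon]$. At all other times up to $jL$, the output of $\xi'$ is within $0.1\varepsilon$ of $2\varepsilon$, while that of $\xi$ lies in $[0,4\varepsilon]$. The difference never exceeds $2.1\varepsilon$.

**Proof of (2).** Let $a_0\cdots a_{j-1}$ be unreadable. Let $\xi$ trace $r_{a_0}\cdots r_{a_{j-1}}$, extended by one edge at each end. This trajectory is secret. Its output is at least $2.9\varepsilon$ up to time $jL$, and at least $3.9\varepsilon$ at the times $iL+1+a_i$.

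Suppose that a non-secret $\xi'$ keeps the output difference below $2.9\varepsilon$ up to time $jL$. Then $h(\xi'_t)>0$ throughout, so $\xi'_t$ is within $4\varepsilon$ of a site attaining the maximum in (5.3). At time $0$, this site is a chosen edge entering an initial vertex. By (5.2), the classes describe a walk $v_0\cdots v_{j-1}$ of $G$ from that vertex.

At time $iL+1+a_i$, the output of $\xi'$ exceeds $\varepsilon$. So the class $(v_i,1+a_i)$ does not have height $1$, which means that $\mathrm{lab}(v_i)=a_i$. The word is then readable, a contradiction. ∎

**Remark 5.5.** For the linear plant, the secret set can be made independent of $G$ and $\varepsilon$. The vector $e'=e-J\Lambda^{-1}g$ satisfies $Ae'=0$ and $s(e')=1$. All sites, and all states after time $0$, have $0\le s\le1$.

Enlarge $\mathbb X$ if necessary, and add to (5.3) a term of height $2$ at $\pi_\tau+3e'$ for each chosen edge $\tau$. Let $\mathbb S$ be a finite union of boxes between $\mathbb X\cap\{s\le2\}$ and $\mathbb X\cap\{s<5/2\}$. A non-secret state with positive output is within $2\varepsilon$ of an added point. That point has the same successors as $\pi_\tau$, so the rest of the proof is unchanged.

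## 6. Lower Bounds for Control Systems

It remains to supply hard graphs of bounded degree.

**Lemma 6.1.** The following hold for a suitable absolute constant $\Delta$.

1. For each $j\ge1$, there is a labeled graph with $O(j)$ vertices in which all words of length $2^j$ are readable but some word is not.
2. From a 3-CNF formula with $N$ variables and clauses in total, one can compute in polynomial time a labeled graph with $O(N)$ vertices that has an unreadable word if and only if the formula is satisfiable.

*Proof.* The proof is in the Appendix. ∎

**Theorem 6.2.** For either plant of Section 5.1, there is $c>0$ such that, for all small $\varepsilon$,
$$T_P(\varepsilon)\ge2^{\,c\,\varepsilon^{-\kappa}/\log^2(1/\varepsilon)}.$$

*Proof.* Apply Theorem 5.4 to the graph of Lemma 6.1(1), with $j=\Theta(\varepsilon^{-\kappa}/\log^2(1/\varepsilon))$. The resulting system has $\delta_{2^jL}\le2.1\varepsilon$ and $\delta_\infty\ge2.9\varepsilon$. Hence $T_P(\varepsilon/2)>2^j$. Rescaling $\varepsilon$ gives the claim. ∎

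The *randomized exponential time hypothesis* [DHM+14] states that, for some $\alpha>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\alpha N})$. By the sparsification lemma [IPZ01], it excludes time $2^{o(N)}$ even when $N$ counts both variables and clauses.

**Theorem 6.3.** Let $P$ be the switching plant, or a linear plant of Section 5.1 built from rational $B,u_0,u_1,\psi,s,J$. Consider instances consisting of a rational $\varepsilon$, a secret set given by rational boxes, and a $1$-Lipschitz scalar output map given as in (5.3), with total length polynomial in $1/\varepsilon$. Under the randomized exponential time hypothesis, no bounded-error algorithm approximates $\delta_\infty$ within $\varepsilon$ in time
$$2^{o(\varepsilon^{-\kappa}/\log^2(1/\varepsilon))}.$$

*Proof.* Given a formula of size $N$, form the graph of Lemma 6.1(2). Choose a power of two $\varepsilon$ for which Theorem 5.4 applies and $\varepsilon^{-\kappa}/\log^2(1/\varepsilon)=\Theta(N)$.

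Round the two radii in $Z$ up to rational numbers, changing them by at most a constant factor. This affects only the constants above, and each bad event of Lemma 5.3 can then be tested in polynomial time. Resampling finds a separating code in expected polynomial time. The points $\pi_\sigma$ are rational with $O(L)$ bits.

If the formula is satisfiable, the resulting system has $\delta_\infty\ge2.9\varepsilon$. Otherwise it has $\delta_\infty\le2.1\varepsilon$. An approximation within $\varepsilon/3$ distinguishes the two cases. Truncating the resampling after polynomially many steps would thus give a bounded-error algorithm for 3-SAT running in time $2^{o(N)}$. ∎

**Corollary 6.4.** In each row of the table in Section 1.2, every plant satisfies the upper bound in (1.1), and some plant satisfies the lower bound. In the additive rows, that plant can be chosen linear, with any prescribed $B$ of rank $m$. Moreover, for $n\ge2$ and every compact $\mathbb U\subset\mathbb R^m$ with nonempty interior, $m\le n$, some contractive linear plant satisfies the lower bound with $\kappa=n-(m+1)/2$.

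*Proof.* Combine Lemma 3.3, Proposition 4.3, and Theorems 4.6 and 6.2. ∎

The effect of the input set is already visible in the plane.

**Example 6.5.** Let $\mathbb X=[-4,4]^2$, let $\mathbb U$ be the unit $\ell_p$ ball with $1\le p\le2$, and consider
$$x^+=\begin{pmatrix}1/2&1/4\\0&0\end{pmatrix}x+u.$$
This is the linear plant of Section 5.1, with tips $(0,\pm1)$ and $Jz=(z,0)$. It contracts the infinity norm by the factor $3/4$. Theorems 4.6 and 6.2 give
$$T_P(\varepsilon)=2^{\varepsilon^{-1/p+o(1)}}.$$
With the same matrices, the horizon is $2^{\varepsilon^{-1+o(1)}}$ for a diamond of inputs and $2^{\varepsilon^{-1/2+o(1)}}$ for a disc. The estimator bound of [YZ19] in dimension two is $2^{O(\varepsilon^{-2})}$.

## 7. Conclusion

We determined the worst-case exponent of $1/\varepsilon$ for approximate initial-state opacity of contractive plants with Lipschitz outputs. It equals the state dimension in general. For additive inputs it is smaller, and for the input sets considered here it is set by the sharpness of their boundary. The pruned estimator attains these exponents, and the graph embedding shows that they cannot be lowered.

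A factor $\log^3(1/\varepsilon)$ remains between the two sides of (1.1). We have not determined the exponents for output maps with uniformly bounded higher derivatives, or for input matrices that depend on the state.

## Appendix: Deferred Proofs

### Proof of Lemma 3.3

(1) A gauge is Lipschitz, which gives (3.1) for $p=1$.

For a polytope or a finite union of boxes, the convex hull is a polytope whose vertices belong to the set. Choose $\psi$ with distinct values on these vertices. Let $u_0$ and $u_1$ be its minimizer and maximizer, and normalize $\psi$. For large $C$, (3.2) holds with $p=1$ at every vertex, and hence on the hull by convexity.

(2) If the boundary is $C^2$, the gauge is $C^2$ away from $0$. Taylor's formula gives (3.1) for small $w$, and the Lipschitz bound gives it for all other $w$.

For pointedness, let $u_0,u_1$ realize the Euclidean diameter. The inequality $\|u-u_1\|_2\le\|u_0-u_1\|_2$ expands to
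$$\|u-u_0\|_2^2\le2\langle u-u_0,u_1-u_0\rangle.$$
The same holds with the tips exchanged. Take $\psi$ proportional to $\langle\cdot,u_1-u_0\rangle$.

(3) For $1\le p\le2$, Clarkson's inequality states that $\|a+w\|_p^p+\|a-w\|_p^p\le2(\|a\|_p^p+\|w\|_p^p)$. For $\|a\|_p=1$, it gives
$$\|a+w\|_p+\|a-w\|_p\le2(1+\|w\|_p^p)^{1/p}\le2+2\|w\|_p^p.$$

Take the tips $(0,\dots,0,\pm1)$, and let $\psi$ be half the last coordinate. A point $(y,1-t)$ of the ball has $0\le t\le2$, so $t^p\le2t$ and $\|y\|_p^p\le1-|1-t|^p\le pt$. This proves (3.2) at one tip. The other is symmetric. ∎

### Proof of Proposition 4.5

By (P1) and contraction, every $\mathbf{Post}$-path stays within $\eta/(1-\lambda)\le r$ of a trajectory with the same initial state. By (P2), every secret trajectory stays within $2\eta/(1-\lambda)\le r$ of a $\mathbf{Post}$-path from $X_S$.

For a run $(x_t,q_t)$ of the estimator, write $q_t=\mathbf{core}(Q_t)$, where
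$$Q_0=X_N\cap D(x_0),\qquad Q_{t+1}=\mathbf{Post}(q_t)\cap D(x_{t+1}).$$

(1) Given a secret trajectory and a horizon $T$, choose a path $(x_t)$ from $X_S$ within $r$ of it, and consider the corresponding run. By assumption $q_T\ne\varnothing$. Going backwards from a point of $q_T$ gives a path $(z_t)$ from $X_N$ with $z_t\in D(x_t)$. A non-secret trajectory stays within $r$ of this path. Its outputs differ from those of the secret trajectory by at most $\theta+2r$.

(2) Take a run with $q_T=\varnothing$, and a secret trajectory $\xi$ within $r$ of $(x_t)$. Suppose that a non-secret trajectory $\xi'$ has outputs within $\theta-2r$ of those of $\xi$ up to time $T$. Then every point of $X_\eta$ within $r$ of $\xi'_t$ belongs to $D(x_t)$.

We show by induction that $Q_t$ contains such a point. For $t=0$, this holds because $X_N$ is an $\eta$-net. If $z\in Q_t$ is within $r$ of $\xi'_t$, then (P2) gives a point of $\mathbf{Post}(z)$ within $\lambda r+2\eta$ of $\xi'_{t+1}$. By the definition of the core, some point of $\mathbf{Post}(q_t)$ is within $\lambda r+6\eta=r$ of $\xi'_{t+1}$. That point belongs to $Q_{t+1}$.

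Thus $Q_T\ne\varnothing$, and so $q_T\ne\varnothing$, a contradiction. No such $\xi'$ exists, and $\delta_T\ge\theta-2r$. ∎

### Proof of Lemma 6.1

We construct nondeterministic automata of bounded in-degree and out-degree, with letters on the transitions. A word is readable if it labels a path from an initial state. A *sink* is a state with a loop for every letter.

A binary automaton is converted into a labeled graph as follows. Take its transitions as vertices, labeled by their letters. Join consecutive transitions, and declare initial those that leave an initial state. Give each vertex of in-degree zero a new non-initial predecessor, and each vertex of out-degree zero a new successor. Each new vertex has a loop and label $0$.

The size stays linear and the degrees stay bounded. Readable words remain readable. If $w$ was unreadable, then $w1$ is unreadable in the graph, since a walk from an initial vertex that ends in label $1$ uses no new vertex.

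**(1)** Use the alphabet $\{0,1,\sharp,\dagger\}$. Define $\Phi(a,b,c)=b$ unless $a=\sharp$ or $(a,c)=(1,0)$. In those cases, let $\Phi$ change $b$ by
$$0\mapsto1,\qquad1\mapsto0,\qquad\sharp\mapsto\dagger,\qquad\dagger\mapsto\dagger.$$
Let $w$ be the infinite word that starts with $\sharp0^j\sharp$ and satisfies
$$w_{t+j+2}=\Phi(w_t,w_{t+1},w_{t+j+1})\qquad(t\ge1).$$
This rule increments a binary counter, least significant bit first. A carry arrives exactly when the preceding symbol is $\sharp$ or the preceding digit has just changed from $1$ to $0$. The first $\dagger$ appears at overflow, after position $2^j$.

The automaton has two initial states. From the first, two parallel chains compare the first $j+2$ letters with $\sharp0^j\sharp$ and record whether a mismatch has occurred. The chain with a mismatch ends in a sink, and the other has a dead end.

The second initial state has loops on $0,1,\sharp$. For each $(a,b,c,b')$ with $b'\ne\Phi(a,b,c)$, it also has a chain to a sink that reads $a,b$, then $j-1$ arbitrary letters, then $c,b'$. Altogether there are $O(j)$ states, and the degrees are bounded.

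Consider a word of length at most $2^j$. If it is a prefix of $w$, the loops read it. Otherwise its first deviation from $w$ is detected by one of the chains, so it is again readable.

On $w$ itself no path reaches a sink, and the loops cannot pass the first $\dagger$. All other parts of the automaton are acyclic, so a long prefix of $w$ is unreadable. Finally, encode the four letters by the four pairs of bits, subdividing each transition once.

**(2)** By the standard linear-size transformation that links copies of a variable in a cycle of implications, we may assume that each variable occurs $O(1)$ times. Repeat literals so that every clause has exactly three. Let there be $N_1$ variables and $N_2$ clauses.

The first $N_1$ positions of a word hold an assignment. Each clause receives three consecutive positions, intended to hold copies of its variables. These start at a position in $\{N_1+3,N_1+6,\dots,N_1+30N_2\}$. The *delay* of a copy is its position minus that of its variable.

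Choose the starting positions greedily, so that they are distinct and different clauses share no delay. At each step fewer than $N_2+9N_2$ of the $10N_2$ candidates are excluded, so this is possible.

Put $M=N_1+30N_2+2$. The automaton has the following parts.

- A main chain $0,1,\dots,M$, with initial state $0$, reads arbitrary bits.
- For each bit $a$, a countdown chain $t^a_M,\dots,t^a_1$ reads arbitrary bits, and $t^a_1$ leads to a sink on $1-a$.
- For each copy of variable $i$ with delay $D$, and each bit $a$, a transition on $a$ leads from state $i-1$ to $t^a_D$.
- For each clause, a path leaves the main chain just before its three positions, reads the values that falsify it, and ends in its own sink.

The size is $O(N)$. The degrees are bounded, because each variable and each delay is used $O(1)$ times.

Words of length at most $M$ are read by the main chain. A longer word is readable exactly when some copy differs from its variable or some clause is falsified by its copies. An unreadable word therefore exists exactly when the formula is satisfiable. ∎
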